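# NysReg-Gradient on Convex Functions: Sharp Dimension-Free Complexity under Uniform Column Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized Nyström-gradient method, NysReg-gradient, preconditions the gradient $g$ by a Nyström approximation of the Hessian shifted by $c_1\|g\|^\gamma$, and selects its step by Armijo backtracking. Its authors give an $O(\epsilon^{-2})$ bound on the number of iterations needed to reach $\|g\|\le\epsilon$ when $\gamma\le1$. We determine the dimension-free worst-case complexity for every $\gamma>0$, on convex functions with a bounded initial level set and a bounded, $\nu$-Hölder Hessian, $0\le\nu\le1$. Reaching objective gap $\epsilon$ takes $\Theta(\epsilon^{-a})$ iterations, and reaching gradient norm $\epsilon$ takes $\Theta(\epsilon^{-b})$, where
$$a=\max\Big\{1,\ \gamma+\frac1{1+\nu}\Big\},\qquad b=\max\Big\{1+\frac\gamma2,\ \gamma+\frac2{2+\nu}\Big\}.$$
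The upper bounds hold for every sketch. The lower bounds hold with probability $0.99$ for $m$ uniformly sampled columns, once the dimension exceeds $m$ times a polynomial in $1/\epsilon$. For Lipschitz Hessians, the three proposed choices $\gamma=1/2,1,2$ have gradient exponents $5/4$, $5/3$ and $8/3$. All three exceed the exponent $1$ that gradient descent guarantees.

## 1 Introduction

Consider the unconstrained problem
$$\min_{w\in\mathbb R^d}f(w),\tag{1}$$
with a convex objective of class $C^2$. When $d$ is large, a natural substitute for the Hessian is its Nyström approximation $N$, built from $m\ll d$ columns. NysReg-gradient (Anonymous, n.d.) searches along $-(N+\rho I)^{-1}\nabla f$, with a regularizer $\rho=c_1\|\nabla f\|^\gamma$ borrowed from the regularized Newton method.

Theorem 5 of that paper states a global complexity of $O(\epsilon^{-2})$ for $\gamma\le1$ and a Lipschitz Hessian. Its analysis uses Gaussian sketches, and its constant depends on $d/m$ and on a strong convexity parameter. We ask for the best bound that depends on neither quantity, and we find it for the column-sampling algorithm that the paper proposes.

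### 1.1 Background and contributions

Ueda & Yamashita (2010) proved an $O(\epsilon^{-2})$ bound for the regularized Newton method with a line search on nonconvex functions. Fuji et al. (2022) obtained the same order in random subspaces. For convex functions with Lipschitz Hessians, Mishchenko (2023) and Doikov & Nesterov (2024) showed that the exact Hessian, with $\gamma=1/2$ and a suitable $c_1$, gives objective gap $\epsilon$ in $O(\epsilon^{-1/2})$ iterations. Tsipinakis & Voigt (2026) study this rate for multilevel methods.

Doikov et al. (2024) and Semenov et al. (2025) analyze approximate Hessians with a regularizer that accounts for the approximation error. Nie et al. (2026) combine Nyström approximation with cubic regularization. Chen et al. (2026) determine the optimal oracle complexity with inexact Hessians. These results do not cover a regularizer that vanishes while the Hessian error stays large. Oracle lower bounds also cannot show that a method is slower than gradient descent.

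Cartis et al. (2010) showed that Newton-type methods can be slow by prescribing the iterates and interpolating a nonconvex function. Bolte & Pauwels (2022) constructed smooth convex counterexamples for several classical methods. Knyazev & Lashuk (2007) slowed down conjugate gradients by choosing a new preconditioner at each step. We likewise prescribe iterates and preconditioners. Our preconditioners, however, must be Nyström approximations of the Hessian of one convex function with controlled smoothness.

**Contributions:** For convex functions with a bounded initial level set and a bounded Hölder Hessian, we prove the following.

- The bounds $O(\epsilon^{-a})$ and $O(\epsilon^{-b})$ hold whenever the approximate Hessian lies between zero and the true Hessian (Theorem 1).
- Both bounds are attained under uniform column sampling in sufficiently high dimension, for all $\gamma>0$ and all line search parameters (Theorem 2).
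- In high dimension, one weak duplicated feature makes Nyström sampling follow any finite trajectory that satisfies two explicit conditions (Lemma 4).
- The Newton decrement of a convex function can have the smallest order that smoothness permits along an entire short descent curve (Lemma 7).

## 2 Nyström approximation and its properties

**Definition 1.** Let $H\succeq0$ and $S\in\mathbb R^{d\times m}$. Put $M=S^\top HS$, and let $M_k$ be a best approximation of $M$ of rank at most $k$, where $1\le k\le m$. The Nyström approximation of $H$ is
$$N=HS\,M_k^\dagger\,S^\top H.$$
In *uniform column sampling*, $S$ consists of $m$ distinct coordinate vectors chosen uniformly at random.

We need two elementary facts.

**Lemma 1.** *(i) For every $S$ and $k$, we have $0\preceq N\preceq H$.*

*(ii) If $HS=\theta r\mathbf 1^\top$ and $M=\theta^2\mathbf 1\mathbf 1^\top$ for a vector $r$ and a scalar $\theta\ne0$, then $N=rr^\top$.*

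*Proof.* Since $M_k^\dagger MM_k^\dagger=M_k^\dagger$, the matrix $H^{1/2}SM_k^\dagger S^\top H^{1/2}$ is an orthogonal projector. This gives (i). For (ii), substitute $M_k^\dagger=\mathbf 1\mathbf 1^\top/(\theta m)^2$. □

## 3 Algorithmic framework

Write $g_t=\nabla f(w_t)$ and $H_t=\nabla^2f(w_t)$. Fix $c_1>0$, $\gamma>0$ and $\alpha,\beta\in(0,1)$.

**Algorithm 1 (NysReg-gradient).** Starting from $w_0$, repeat while $g_t\ne0$:

1. Form the Nyström approximation $N_t$ of $H_t$ by uniform column sampling.
2. Set $\rho_t=c_1\|g_t\|^\gamma$ and $p_t=-(N_t+\rho_tI)^{-1}g_t$.
3. Let $\eta_t$ be the largest $\eta\in\{1,\alpha,\alpha^2,\dots\}$ with $f(w_t+\eta p_t)\le f(w_t)+\beta\eta g_t^\top p_t$.
4. Set $w_{t+1}=w_t+\eta_tp_t$.

**Assumption 1.** The function $f$ is convex and $C^2$. For given $\nu\in[0,1]$ and $L_g,L_H,R>0$:

(i) $\nabla^2f(w)\preceq L_gI$ for all $w$;

(ii) $\|\nabla^2f(w)-\nabla^2f(w')\|\le L_H\|w-w'\|^\nu$ for all $w\ne w'$;

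(iii) the set $\{w:f(w)\le f(w_0)\}$ has diameter at most $R$.

For $\nu=0$ and $L_H\ge L_g$, condition (ii) is automatic.

Let $\delta_t=f(w_t)-\min f$. Let $T_f(\epsilon)$ and $T_g(\epsilon)$ be the first indices with $\delta_t\le\epsilon$ and $\|g_t\|\le\epsilon$, respectively. With $\kappa=1/(1+\nu)$, the two exponents are
$$a=\max\{1,\gamma+\kappa\},\qquad b=\max\Big\{1+\frac\gamma2,\ \gamma+\frac{2\kappa}{1+\kappa}\Big\}.\tag{2}$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $\gamma,\nu,c_1,\alpha,\beta,L_g,L_H,R$. They never depend on $\epsilon,d,m,k$.

## 4 Global complexity analysis

We first relate the progress of one iteration to a regularized Newton decrement. The step size estimate is the one used in Theorem 3 of Anonymous (n.d.).

**Lemma 2.** *Under Assumption 1, if $0\preceq N_t\preceq H_t$, then*
$$\delta_t-\delta_{t+1}\ge c\,\rho_t\,g_t^\top(H_t+\rho_tI)^{-1}g_t.$$

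*Proof.* The iterates stay in the initial level set. Hence $\|g_t\|\le L_gR$ and $\rho_t\le C$. Since $-g_t^\top p_t\ge\rho_t\|p_t\|^2$,
$$f(w_t+\eta p_t)\le f(w_t)+\eta\Big(1-\frac{L_g\eta}{2\rho_t}\Big)g_t^\top p_t.$$
Every $\eta\le2(1-\beta)\rho_t/L_g$ therefore passes the Armijo test, and
$$\eta_t\ge\min\{1,\ 2\alpha(1-\beta)\rho_t/L_g\}\ge c\rho_t.$$
The decrease is at least $\beta\eta_tg_t^\top(N_t+\rho_tI)^{-1}g_t$. Now use $N_t\preceq H_t$. □

Next, we bound the decrement in two ways.

**Lemma 3.** *Under the hypotheses of Lemma 2,*
$$\delta_t-\delta_{t+1}\ge c\rho_t\|g_t\|^2\qquad\text{and}\qquad\delta_t-\delta_{t+1}\ge c\min\{\rho_t\delta_t^{1+\kappa},\ \delta_t^2\}.\tag{3}$$

*Proof.* The first inequality follows from $H_t+\rho_tI\preceq CI$.

For the second, let $w_*$ be a minimizer, $\phi(\theta)=f(w_t+\theta(w_*-w_t))$ and $s=-\phi'(0)$. Then $\delta_t\le s\le L_gR^2$. Since $\phi'(1)=0$ and $\phi''\ge0$, every $\theta\in(0,1]$ satisfies
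$$s\ge\int_0^\theta\phi''\ge\theta\big(\phi''(0)-L_HR^{2+\nu}\theta^\nu\big).$$
Taking $\theta=(s/(L_gR^2))^\kappa$ gives $\phi''(0)\le Cs^{1-\kappa}$. By the Cauchy–Schwarz inequality,
$$g_t^\top(H_t+\rho_tI)^{-1}g_t\ge\frac{s^2}{\phi''(0)+\rho_tR^2}\ge c\min\{s^{1+\kappa},\ s^2/\rho_t\}.$$
Apply Lemma 2 and $s\ge\delta_t$. □

For the gradient norm, we use the two-phase argument described by Nesterov (2012).

**Theorem 1.** *Let Assumption 1 hold and let $\gamma\ge0$. Run Algorithm 1 with any matrices $0\preceq N_t\preceq H_t$, for example Nyström approximations from arbitrary sketches. Then, for $0<\epsilon<1$,*
$$T_f(\epsilon)\le C\epsilon^{-a},\qquad T_g(\epsilon)\le C\epsilon^{-b}.$$

*Proof.* Convexity gives $\|g_t\|\ge\delta_t/R$, so $\rho_t\ge c\delta_t^\gamma$. By (3), at most $1+C(\theta^{-\gamma-\kappa}+\theta^{-1})$ iterations have $\delta_t\in(\theta,2\theta]$. Summing over $\theta=2^j\epsilon<\delta_0\le L_gR^2$ proves the first bound.

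For the second, consider the iterations before $T_g(\epsilon)$, all of which have $\rho_t\ge c_1\epsilon^\gamma$. Fix $\bar\delta\in(0,1)$. The same summation shows that at most $C(\epsilon^{-\gamma}\bar\delta^{-\kappa}+\bar\delta^{-1})$ of them have $\delta_t>\bar\delta$. By the first inequality in (3), at most $C\bar\delta\epsilon^{-2-\gamma}$ have $\delta_t\le\bar\delta$. With
$$\bar\delta=\max\{\epsilon^{2/(1+\kappa)},\ \epsilon^{1+\gamma/2}\},$$
each of these terms is $O(\epsilon^{-b})$. □

## 5 Matching lower bounds

We construct slow trajectories for an auxiliary function $F$ in low dimension. We then add coordinates so that Algorithm 1 follows them.

To keep level sets bounded, we use the following function in any dimension:
$$\Psi(y)=\psi_0(\|y\|),\qquad\psi_0''(r)=\min\{1,(2r-1)_+\},\qquad\psi_0(0)=\psi_0'(0)=0.$$
Writing $r=\|y\|$ and $\hat y=y/r$, its Hessian is
$$\nabla^2\Psi(y)=\psi_0''(r)\hat y\hat y^\top+\frac{\psi_0'(r)}r(I-\hat y\hat y^\top).$$
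Thus $0\preceq\nabla^2\Psi\preceq I$, and $\nabla^2\Psi$ is Lipschitz with an absolute constant. Moreover, $\Psi=0$ for $r\le1/2$, $\nabla^2\Psi\succeq I/4$ for $r\ge1$, and $\Psi\ge\frac12(r-1)_+^2$.

### 5.1 Steering the iterates with one weak feature

**Definition 2.** A pair $(F,z_0)$ is *$C_0$-regular* if:

- $F$ is convex and $C^2$;
- its Hessian has norm and $\nu$-Hölder constant at most $C_0$;
- $F(z_0)\le\min F+1$, and $F(z)\le\min F+2$ implies $\|z\|\le C_0$.

**Definition 3.** For points $z_0,\dots,z_T$, write $\Delta_t=z_{t+1}-z_t$, and let $g_t,H_t,\rho_t$ refer to $F$ at $z_t$. The sequence is *admissible* if, for each $t<T$, we have $g_t\ne0$, $H_t\succ0$, and the following two conditions.

**(A1)** The Armijo test strictly accepts $\Delta_t$ and strictly rejects $\Delta_t/\alpha$:
$$F(z_t+\Delta_t)<F(z_t)+\beta g_t^\top\Delta_t,\qquad F(z_t+\Delta_t/\alpha)>F(z_t)+\beta g_t^\top\Delta_t/\alpha.$$

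**(A2)** There is $\eta_t\in\{1,\alpha,\alpha^2,\dots\}$ such that, with $s_t=\eta_t/\rho_t$ and $e_t=\Delta_t+s_tg_t$,
$$\rho_t\,e_t^\top H_t^{-1}e_t<-e_t^\top\Delta_t.$$

**Lemma 4.** *Let $(F,z_0)$ be $C_0$-regular on $\mathbb R^n$, and let $z_0,\dots,z_T$ be admissible, with $T\ge1$. Let $\iota>0$, $1\le k\le m$ and $d\ge100mnT$. There is a pair $(f,w_0)$ on $\mathbb R^d$ that satisfies Assumption 1 with constants depending only on $C_0$ and has the following property. With probability at least $0.99$, the iterates of Algorithm 1 satisfy, for all $t\le T$,*
$$f(w_t)-\min f\ge F(z_t)-\min F-\iota,\qquad\|\nabla f(w_t)\|\ge\|\nabla F(z_t)\|-\iota.$$

*Proof.* **Step 1: the preconditioners.** Following the rank-one secant formula, set
$$q_t=\Big(\frac{\rho_t}{-e_t^\top\Delta_t}\Big)^{1/2}e_t.$$
Then $q_tq_t^\top\Delta_t=-\rho_te_t$. Together with (A2), this gives
$$(q_tq_t^\top+\rho_tI)\Delta_t=-\eta_tg_t,\qquad q_t^\top H_t^{-1}q_t<1.\tag{4}$$
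In particular $g_t^\top\Delta_t<0$. By (A1), the values $F(z_t)$ strictly decrease, so the points $z_t$ are distinct.

**Step 2: interpolation.** Write $\|z\|_A^2=z^\top Az$. Choose $\iota_1>0$ such that $(1+\iota_1)\|q_t\|_{H_t^{-1}}<1$ for all $t<T$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[1,\infty)$, and satisfies $|r\chi'(r)|\le\iota_1$. Such a function exists because $\int_0^1dr/r=\infty$. Define
$$Q(z)=\sum_{t<T}\chi\big(\|z-z_t\|_{H_t}/r_0\big)\,q_t^\top(z-z_t).$$
For small $r_0$, the summands have disjoint supports, and $\nabla Q(z_t)=q_t$. On the support of the $t$th summand,
$$\|\nabla Q\|_{H_t^{-1}}\le(1+\iota_1)\|q_t\|_{H_t^{-1}}<1.$$
This bound does not depend on $r_0$. By continuity of $\nabla^2F$, we can decrease $r_0$ until
$$\nabla^2F-\nabla Q\nabla Q^\top\succ0\quad\text{on the compact support of }Q.\tag{5}$$

**Step 3: the objective.** Write $w=(z,y)$ with $y\in\mathbb R^{d-n}$, and put $\bar y=\mathbf 1^\top y/\sqrt{d-n}$. Let $\psi$ be smooth, with $\psi(r)=r$ on $[-1,1]$, $|\psi'|\le1$, and $\psi'$ compactly supported. For $\tau>0$, define
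$$f_\tau(z,y)=F(z)+\tau\psi(\bar y)Q(z)+\tfrac12\tau^2\bar y^2+\Psi(y),\qquad w_0=(z_0,0).$$
In a direction $(z',y')$, the Hessian quadratic form equals
$$z'^\top(\nabla^2F+\tau\psi\nabla^2Q)z'+\big[2\tau\psi'\bar y'\,\nabla Q^\top z'+\tau^2\bar y'^2\big]+\big[\tau\psi''Q\,\bar y'^2+y'^\top\nabla^2\Psi\,y'\big].$$
The first bracket is at least $-(\nabla Q^\top z')^2$. The second is nonnegative for small $\tau$, because $\psi''(\bar y)\ne0$ implies $\|y\|\ge1$. Hence (5) shows that $f_\tau$ is convex for small $\tau$.

The two terms of $f_\tau$ that contain $\tau$ have second and third derivatives tending uniformly to zero with $\tau$. For small $\tau$, the initial level set also satisfies $F(z)+\Psi(y)\le\min F+2$. It therefore lies in $\{\|z\|\le C_0,\ \|y\|\le3\}$. This verifies Assumption 1.

**Step 4: the iterates.** With probability at least $1-mnT/d\ge0.99$, the first $T$ iterations sample only $y$-coordinates. We work on this event.

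When $\|y\|<1/2$, every $y$-column of the Hessian equals $\theta r$, where
$$\theta=\frac\tau{\sqrt{d-n}},\qquad r=(\nabla Q(z),\ \theta\mathbf 1).$$
The intersection matrix is $\theta^2\mathbf 1\mathbf 1^\top$. By Lemma 1(ii), $N=rr^\top$.

This formula for $N$, and the resulting search direction, extend continuously in $(w,\tau)$ to $\tau=0$ near each point $(z_t,0)$. At $w=(z_t,0)$ and $\tau=0$, equation (4) shows that the direction is $(\Delta_t/\eta_t,0)$. By (A1), the trial step $\eta_t$ is strictly accepted. By (A1) and convexity, every larger trial step is strictly rejected. These finitely many strict inequalities persist under small perturbations.

Induction on $t$ now gives $w_t\to(z_t,0)$ as $\tau\to0$, for all $t\le T$. Also $\min f_\tau\le\min F$, because $f_\tau(z,0)=F(z)$. A sufficiently small $\tau$ gives the claim. □

### 5.2 Holding back the line search

Both of our examples have the form
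$$F(x,u,v)=F_0(x)+\tfrac12u^2+\tfrac12v^2,\qquad z_t=(x_t,\ (-1)^t\bar u,\ \bar v).\tag{6}$$
The oscillating coordinate $u$ forces short steps. The constant coordinate $v$ keeps the gradient norm at least $\bar v$. Write $\Delta_t^x=x_{t+1}-x_t$, and set
$$\omega=\frac{1-\beta}{\alpha^{-1/2}-1+\beta},\qquad\iota_0=\min\Big\{1,\ \frac{\omega(1-\sqrt\alpha)}2\Big\}.$$

**Lemma 5.** *Let $D>0$ and $\bar u^2=\omega D/2$. Suppose that*
$$|\nabla F_0(x_t)^\top\Delta_t^x+D|\le\iota_0D,\qquad(\Delta_t^x)^\top\nabla^2F_0(x)\Delta_t^x\le\iota_0D$$
*for all $x$ on the segment from $x_t$ to $x_t+\Delta_t^x/\alpha$. Then (A1) holds at iteration $t$.*

*Proof.* Let $0\le\theta\le1/\alpha$. Up to an error of at most $(\theta+\theta^2/2)\iota_0D$, the quantity $F(z_t+\theta\Delta_t)-F(z_t)-\beta\theta g_t^\top\Delta_t$ equals
$$-(1-\beta)\theta(D+2\bar u^2)+2\theta^2\bar u^2=\omega D\,\theta(\theta-\alpha^{-1/2}).$$
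By the choice of $\iota_0$, that quantity is negative at $\theta=1$ and positive at $\theta=1/\alpha$. □

With $\bar u^2=\omega D/2$ and $e_t^x=\Delta_t^x+s_t\nabla F_0(x_t)$, condition (A2) for (6) reads
$$\rho_t\Big[(e_t^x)^\top\nabla^2F_0(x_t)^{-1}e_t^x+(s_t-2)^2\bar u^2+s_t^2\bar v^2\Big]<-(e_t^x)^\top\Delta_t^x+(s_t-2)\omega D.\tag{7}$$

### 5.3 A quadratic example

The next lemma supplies the first term of each maximum in (2).

**Lemma 6.** *Let $\bar v>0$ be sufficiently small, and put $G=(8c_1/(\alpha\omega))^{1/2}\,\bar v^{1+\gamma/2}$. There is a $C_0$-regular pair on $\mathbb R^3$, with $C_0$ absolute, that has an admissible sequence of length $T\asymp1/G$ satisfying*
$$F(z_t)-\min F\ge G/4,\qquad\|\nabla F(z_t)\|\ge\bar v\qquad(0\le t\le T).$$

*Proof.* Use (6) with $F_0(x)=Gx^2/2+\Psi(x/4)$. Let $\bar\rho=c_1\bar v^\gamma$, and choose a power $\eta$ of $\alpha$ with $\bar s=\eta/\bar\rho\in[4,4/\alpha)$. Set
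$$D=\bar sG^2,\qquad\bar u^2=\omega D/2,\qquad T=\lfloor\alpha\iota_0/(20G)\rfloor.$$
Starting at $x_0=1$, define $s_t=\eta/\rho_t$ and $x_{t+1}=(1-s_tG)x_t$. Regularity is immediate for small $\bar v$.

As $\bar v\to0$, we have $G=o(\bar v)$. Hence, uniformly while $x_t\in[0,1]$,
$$\|g_t\|=\bar v(1+o(1)),\qquad\rho_t=\bar\rho(1+o(1)),\qquad s_t=\bar s(1+o(1))\in[3,5/\alpha].$$
By induction, $1-\iota_0/4\le x_t\le1$ for $t\le T$. This gives the two stated lower bounds.

We have $-F_0'(x_t)\Delta_t^x=s_tG^2x_t^2$, which is within $\iota_0D$ of $D$. The segment in Lemma 5 lies in $[0,1]$, where $F_0''=G$, and $G(\Delta_t^x)^2=o(D)$. Thus (A1) holds.

Finally, $e_t^x=0$. The left side of (7) is
$$\bar\rho\bar s^2\bar v^2+o(D)\le\omega D/2+o(D),$$
and its right side is at least $\omega D$. Thus (A2) holds. □

### 5.4 A descent curve with a small Newton decrement

To attain the other two terms in (2), the decrement estimate in Lemma 3 must be tight throughout a long run of nearby iterates. We achieve this with a smoothed maximum of affine functions, a standard device in lower bounds (Guzmán & Nemirovski, 2015). The affine pieces are attached to a lacunary curve, of the type used in snowflake embeddings (Assouad, 1983).

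**Lemma 7.** *Fix $\zeta\in(0,1/2)$. For every $K=2^J$ with $J\ge2$, there are a smooth convex function $\Phi$ on $\mathbb R^{2J+2}$ and a smooth curve $\xi$ with the following properties. The constants depend only on $\zeta$.*

*(i) Everywhere, $\|\nabla^j\Phi\|\le CK^{j-1}$ for $j=1,2,3$.*

*(ii) For all $\sigma$, $\|\xi(\sigma)\|\le\sqrt2$ and $\|\xi'(\sigma)\|\le CK^\zeta$.*

*(iii) For $\sigma\in[1/3,2/3]$,*
$$\Big|\frac d{d\sigma}\Phi(\xi(\sigma))+\frac1{20}\Big|\le Ce^{-K/10}.$$

*(iv) At $\xi(\sigma)$, for $\sigma\in[1/3,2/3]$,*
$$\nabla^2\Phi\succeq cK^{1-3\zeta}I,\qquad\nabla\Phi^\top(\nabla^2\Phi)^{-1}\nabla\Phi\le C/K.$$

*Proof.* **Step 1: the curve.** Put $n_0=2J+2$, and split $\mathbb R^{n_0}$ into planes indexed by $j=0,\dots,J$. Let $U_\sigma$ rotate plane $j$ through the angle $2^j\sigma$. Define vectors $\xi_0$ and $\xi^*$ by their components in plane $j$:
$$(\xi_0)_j=(2^{-(1-\zeta)j},0),\qquad(\xi^*)_j=(2^{-\zeta j},0).$$
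Set $\xi(\sigma)=U_\sigma\xi_0$. This curve has norm at most $\sqrt2$ and constant speed
$$\ell=\Big(\sum_j2^{2\zeta j}\Big)^{1/2}\in[1,CK^\zeta].$$
This proves (ii). Note also that $\|\xi^*\|\le C$.

Define
$$\Lambda(h)=\xi^{*\top}(\xi_0-\xi(h))=\sum_{j=0}^J2^{-j}(1-\cos2^jh).$$
Then $0\le\Lambda(h)\le Kh^2$. If $1/K\le|h|\le1$, some $j$ has $2^j|h|\in[1,2)$, and that term alone exceeds $|h|/5$. Therefore
$$K\Lambda(h)\ge\frac{K|h|-1}5\quad(|h|\le1),\qquad K\Lambda(h)\le1\quad(|h|\le1/K).\tag{8}$$

**Step 2: the function.** Let $\mathcal O$ consist of the $2n_0$ signed coordinate vectors, each scaled to length $1/(20\ell)$. Define
$$\Phi(x)=\frac1K\log\int_0^1\sum_{\mu\in\{2,3\}}\sum_{o\in\mathcal O}\exp\Big(K\Big[(\mu\xi^*+o)^\top(U_{-\theta}x-\xi_0)-\frac\theta{20}\Big]\Big)\,d\theta.$$
For fixed $x$, normalize the integrand to a probability distribution on $(\theta,\mu,o)$, and let $X=U_\theta(\mu\xi^*+o)$. Then
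$$\nabla\Phi=\mathbb EX,\qquad\nabla^2\Phi=K\operatorname{Cov}(X),$$
and $\nabla^3\Phi$ is $K^2$ times the third central moment of $X$. Since $\|X\|\le C$, the function is convex and satisfies (i).

**Step 3: values on the curve.** Take $x=\xi(\sigma)$ with $\sigma\in[1/3,2/3]$, and substitute $h=\sigma-\theta$. The integrand becomes $e^{-K\sigma/20}W$, where
$$W(h,\mu,o)=\exp\Big(K\Big[-\mu\Lambda(h)+o^\top(\xi(h)-\xi_0)+\frac h{20}\Big]\Big).$$
We have $|o^\top(\xi(h)-\xi_0)|\le|h|/20$. Hence (8) gives
$$W\le e^{-2K\Lambda(h)+K|h|/10}\le Ce^{-3K|h|/10},\qquad W\ge c\ \text{ when }|h|\le1/K.\tag{9}$$
Consequently,
$$Z(\sigma):=\int_{\sigma-1}^\sigma\sum_{\mu,o}W\,dh\asymp\frac{n_0}K.\tag{10}$$
Both endpoints of this integral have absolute value at least $1/3$, so $|Z'(\sigma)|\le Cn_0e^{-K/10}$. Since $\Phi(\xi(\sigma))=-\sigma/20+K^{-1}\log Z(\sigma)$, part (iii) follows.

**Step 4: curvature on the curve.** Fix a unit vector $y$ and let $V=\operatorname{Var}(y^\top X)$. Given $h$, the weight $W$ factorizes, so $\mu$ and $o$ are conditionally independent. Thus
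$$V\ge\mathbb E\big[\operatorname{Var}(\mu\mid h)\,(y^\top U_\theta\xi^*)^2\big]+\mathbb E\big[\operatorname{Var}(y^\top U_\theta o\mid h)\big].\tag{11}$$

By (9) and (10), the event $|h|\le1/K$ has probability at least $c$. On this event, each $o$ has conditional probability at least $c/n_0$. For every real $r$, symmetry of $\mathcal O$ gives
$$\sum_o(y^\top U_\theta o-r)^2\ge\sum_o(y^\top U_\theta o)^2=\frac2{(20\ell)^2}.$$
The second term in (11) therefore yields $V\ge c/(n_0\ell^2)\ge cK^{-3\zeta}$. This is the first assertion of (iv).

It remains to compare $\mathbb E[y^\top X]$ with $V$. Equations (9) and (10) give
$$\big(\mathbb E[y^\top U_\theta o]\big)^2\le\mathbb E[(y^\top U_\theta o)^2]\le\frac C{n_0\ell^2}\le CV.$$
Also,
$$\operatorname{Var}(\mu\mid h)=\frac{e^{-K\Lambda(h)}}{(1+e^{-K\Lambda(h)})^2}\ge\tfrac14e^{-K\Lambda(h)}.$$
Using (8)–(10), we obtain
$$\mathbb E\Big[\frac1{\operatorname{Var}(\mu\mid h)}\Big]\le CK\int_{-1}^1e^{-K\Lambda(h)+K|h|/10}\,dh\le C.$$
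The Cauchy–Schwarz inequality and the first term in (11) now give $(\mathbb E[\mu\,y^\top U_\theta\xi^*])^2\le CV$. Combining the two estimates,
$$(y^\top\nabla\Phi)^2\le\frac CK\,y^\top\nabla^2\Phi\,y\qquad\text{for all }y.$$
This is equivalent to the second assertion of (iv). □

We now place the iterates along this curve.

**Lemma 8.** *Fix $\vartheta\in[(1+\kappa)/2,1]$ with $\vartheta\gamma>1-\kappa$. For all sufficiently small $G>0$, there is a $C_0$-regular pair in dimension $O(\log(1/G))$ that has an admissible sequence of length $T\asymp G^{-\kappa-\vartheta\gamma}$ satisfying*
$$F(z_t)-\min F\ge G/200,\qquad\|\nabla F(z_t)\|\ge G^\vartheta\qquad(0\le t\le T).$$
*The constant $C_0$ depends only on $\gamma,\nu,\vartheta$.*

*Proof.* Choose $\zeta\in(0,1/2)$ with $\vartheta\gamma\ge1-\kappa+4\zeta$. Let $K$ be the power of two in $[G^{-\kappa},2G^{-\kappa})$. Use (6) with
$$F_0(x)=G\Phi(x)+\Psi(x/4),\qquad\bar v=G^\vartheta.$$
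Put $\bar\rho=\bar v^\gamma$. Since $K\le2/G$, these choices give
$$\frac{\bar\rho}{GK}\le CK^{-4\zeta},\qquad G\le\bar v,\qquad\bar v^2\le\frac{2G}K.\tag{12}$$

For a constant $A$ to be fixed below, set
$$h=\frac{A\bar\rho}K,\qquad x_t=\xi(1/3+th),\qquad T=\Big\lfloor\frac1{6h}\Big\rfloor,\qquad D=\frac{Gh}{20},\qquad\bar u^2=\frac{\omega D}2.$$
Below, $o(\cdot)$ refers to $G\to0$ with $A$ fixed, and the constants $C$ do not depend on $A$. By (12), $h/G\le CAK^{-4\zeta}$. Hence
$$\|\Delta_t^x\|^2\le CK^{2\zeta}h^2=o(D),\qquad\bar u=o(G).\tag{13}$$
It follows that $\bar v\le\|g_t\|\le C\bar v$ and $\rho_t\le C\bar\rho$.

*Regularity.* By Lemma 7(i), the Hessian of $G\Phi$ has norm at most $CGK\le C$. Its variation over a distance $r$ is at most
$$CG\min\{K,K^2r\}\le CGK^{1+\nu}r^\nu\le Cr^\nu.$$
The function $G\Phi$ is $CG$-Lipschitz, while $\Psi(x/4)$ grows quadratically and vanishes near the curve. This gives the level set conditions for small $G$. All the constants here depend only on $\zeta$.

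*Condition (A1).* By Lemma 7(iii), the Hessian bound and (13),
$$\nabla F_0(x_t)^\top\Delta_t^x=F_0(x_{t+1})-F_0(x_t)+O(\|\Delta_t^x\|^2)=-D(1+o(1)).$$
The second hypothesis of Lemma 5 also follows from (13), so (A1) holds.

*Condition (A2).* Choose a power $\eta_t$ of $\alpha$ such that $s_t\in[4,4/\alpha)$. For small $G$, we have $\eta_t\le1$. The right side of (7) is
$$s_tD(1+o(1))-\|\Delta_t^x\|^2+(s_t-2)\omega D\ge D.$$
By Lemma 7(iv), (12) and (13), its left side is at most
$$C\bar\rho\Big[\frac{\|\Delta_t^x\|^2}{GK^{1-3\zeta}}+\frac GK+\bar u^2+\bar v^2\Big]\le o(D)+\frac{C\bar\rho G}K=o(D)+\frac{20C}AD.$$
Fixing $A$ large enough proves (7).

Finally, $T\asymp K/\bar\rho\asymp G^{-\kappa-\vartheta\gamma}$. Every iterate has curve parameter at most $1/2$. Comparing it with $\xi(2/3)$ and using Lemma 7(iii) gives a gap of at least $G(1/120-o(1))\ge G/200$. □

### 5.5 Worst-case complexity

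**Theorem 2.** *Fix $\gamma>0$, $\nu\in[0,1]$, $\alpha,\beta\in(0,1)$ and $c_1,L_g,L_H,R>0$. There are $c,C,\epsilon_0>0$ such that the following statements hold for Algorithm 1 with uniform column sampling, for all $0<\epsilon\le\epsilon_0$ and $1\le k\le m$.*

*(i) For every $d\ge Cm\epsilon^{-a}\log(1/\epsilon)$, some pair $(f,w_0)$ on $\mathbb R^d$ satisfies Assumption 1 and has $T_f(\epsilon)\ge c\epsilon^{-a}$ with probability at least $0.99$.*

*(ii) For every $d\ge Cm\epsilon^{-b}\log(1/\epsilon)$, some such pair has $T_g(\epsilon)\ge c\epsilon^{-b}$ with probability at least $0.99$.*

*Proof.* We first select an admissible sequence.

For (i), if $a=1$, use Lemma 6 with $G=8\epsilon$. Otherwise $\gamma>1-\kappa$, and we use Lemma 8 with $\vartheta=1$ and $G=400\epsilon$. In both cases the gap is at least $2\epsilon$ for $T\asymp\epsilon^{-a}$ iterations.

For (ii), if $b=1+\gamma/2$, use Lemma 6 with $\bar v=2\epsilon$. Otherwise $\gamma(1+\kappa)/2>1-\kappa$, and we use Lemma 8 with $\vartheta=(1+\kappa)/2$ and $G^\vartheta=2\epsilon$. In both cases the gradient norm is at least $2\epsilon$ for $T\asymp\epsilon^{-b}$ iterations.

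Apply Lemma 4 with $\iota=\epsilon/2$ and $n=O(\log(1/\epsilon))$. This proves the theorem, for every $c_1$, when $L_g=L_H=R=C_1$. Here $C_1$ depends only on $\gamma$ and $\nu$.

For arbitrary $L_g,L_H,R$, replace $f$ by $\tilde f(w)=Af(w/B)$ and $w_0$ by $Bw_0$. The three constants become $AC_1/B^2$, $AC_1/B^{2+\nu}$ and $BC_1$. They meet the prescribed bounds if we choose $B$ small and then $A$ small. The iterates on $\tilde f$ are $B$ times those on $f$ with regularization constant $c_1(A/B)^\gamma B^2/A$, and we construct $f$ for that constant. Gaps and gradient norms change only by the fixed factors $A$ and $A/B$. □

**Remark 1.** The examples can be made strongly convex by adding $\frac\lambda2\|w\|^2$, with $\lambda>0$ sufficiently small depending on the instance. In Step 4 of Lemma 4, the intersection matrix then acquires $m-1$ eigenvalues equal to $\lambda$. Their contribution to $N$ has norm at most $\lambda$, and the remaining contribution tends to $rr^\top$. The same continuity argument therefore applies as $\lambda\to0$.

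## 6 Application: NGD, NGD1 and NGD2

Table 1 specializes Theorems 1 and 2 to the three variants proposed by Anonymous (n.d.).

**Table 1:** Dimension-free worst-case iteration counts under Assumption 1 and uniform column sampling.

| Method | $\gamma$ | Objective gap, $\nu=1$ | Gradient norm, $\nu=1$ | Either criterion, $\nu=0$ |
|---|---|---|---|---|
| NGD | $1/2$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-5/4})$ | $\Theta(\epsilon^{-3/2})$ |
| NGD1 | $1$ | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-5/3})$ | $\Theta(\epsilon^{-2})$ |
| NGD2 | $2$ | $\Theta(\epsilon^{-5/2})$ | $\Theta(\epsilon^{-8/3})$ | $\Theta(\epsilon^{-3})$ |

For Lipschitz Hessians, a dimension-free $O(\epsilon^{-2})$ bound on $T_g$ holds exactly when $\gamma\le4/3$. For Hessians that are only bounded and continuous, it holds exactly when $\gamma\le1$.

Theorem 1 with $\gamma=0$ gives $O(\epsilon^{-1})$ for both criteria. This covers gradient descent, where $N_t=0$, and also the Nyström method with a constant regularizer. Every $\gamma>0$ therefore makes the dimension-free gradient complexity strictly worse. With a Lipschitz Hessian, the objective complexity becomes worse exactly when $\gamma>1/2$.

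## 7 Summary

We determined, up to constants, the dimension-free complexity of NysReg-gradient with uniform column sampling on convex functions with bounded level sets and bounded Hölder Hessians. With Lipschitz Hessians, the exponent $2$ can be lowered to $5/4$ for NGD and to $5/3$ for NGD1, and no further. NGD2 requires the exponent $8/3$.

The hard instances depend on $\epsilon$ and on the parameters of the algorithm. They also require $d/m$ to grow as $\epsilon$ decreases, so they do not contradict bounds whose constants depend on $d/m$ or on strong convexity. For Gaussian sketches, or for a fixed ratio $m/d$, Theorem 1 still applies, but we do not prove that it is sharp.

## References

Anonymous. NysReg-Gradient: Regularized Nyström-gradient for large-scale unconstrained optimization and its application. Manuscript under double-blind review, n.d.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111, 1983.

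J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 2022.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6), 2010.

L. Chen, C. Liu, L. Luo, J. C. S. Lui, and J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. *Mathematical Programming*, 204, 2024.

N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. In *International Conference on Machine Learning*, 2024.

T. Fuji, P.-L. Poirion, and A. Takeda. Randomized subspace regularized Newton method for unconstrained non-convex optimization. arXiv:2209.04170, 2022.

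C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1), 2015.

A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4), 2007.

K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 33(3), 2023.

Yu. Nesterov. How to make the gradients small. *Optima*, 88, 2012.

H. Nie, B. Gao, A. Han, P. Jawanpuria, B. Mishra, and Z. Wen. Nyström approximation on manifolds. arXiv:2605.14933, 2026.

A. Semenov, M. Jaggi, and N. Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv preprint, 2025.

N. Tsipinakis and M. Voigt. Global $O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods. arXiv:2610.35195, 2026.

K. Ueda and N. Yamashita. Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization. *Applied Mathematics and Optimization*, 62, 2010.
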